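# On the posterior behavior of Poisson decreasing weights under finite Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixture model with Poisson decreasing weights, a single gamma distributed parameter $\lambda$ governs all the weights. We study its posterior when the data come from a Gaussian mixture with $k$ components. For a kernel with known covariance, $\lambda$ converges if $k=2$, and the number of clusters in a sample of size $n$ is asymptotic to $\log n/\log\log n$. If $k\ge3$, then for almost every vector of true proportions both $\lambda$ and the number of clusters eventually lie between absolute constant multiples of $(k/\log k)^2\log n$. This order comes from a number partitioning problem for Poisson tail probabilities. When the component covariances are unknown and $k\ge 3$, we prove that $\lambda$ still diverges, without giving a rate, unless the proportions lie in a set of Hausdorff dimension one. In both divergent cases, every cluster holds a vanishing fraction of the sample.

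## 1 Introduction

Infinite mixtures are routinely fitted to data that are thought to contain a few groups. Their density has the form

$$f(y)=\sum_{j\ge1}w_j\,\kappa(y;x_j),\tag{1}$$

where $\kappa$ is a kernel and the atoms $x_j$ are iid from a distribution $\nu_0$, independently of the weights. Fuentes-García et al. [2010] obtained decreasing weights $w_j=\sum_{r\ge j}\pi(r)/r$ from a distribution $\pi$ on the positive integers. De Blasi et al. [2020] proposed a shifted Poisson distribution for $\pi$, which gives

$$w_j(\lambda)=\frac{Q_j(\lambda)}{\lambda},\qquad Q_j(\lambda)=P(X\ge j),\qquad X\sim\mathrm{Poi}(\lambda),\tag{2}$$

and placed a gamma prior on $\lambda$. We use this model throughout, with arbitrary fixed gamma parameters. Given $\lambda$, the membership variables $z_1,\dots,z_n$ are iid from $(w_j)$, and $y_i\sim\kappa(\cdot;x_{z_i})$. Let $K_n$ be the number of distinct $z_i$, and $M_n$ the size of the largest cluster.

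In the simulations of De Blasi et al. [2020], the prior on $\lambda$ lets the weights adapt to the data and move toward the true proportions. We ask to what value $\lambda$ adapts as the sample grows. Suppose that the data are iid from

$$f_0(y)=\sum_{i=1}^k\alpha_i\,\kappa(y;\xi_i),\qquad k\ge2,\tag{3}$$

with a Gaussian kernel, positive proportions $\alpha_i$ and distinct $\xi_i$. For $k\ge3$ and almost every $\alpha$, there is no such value: $\lambda$ diverges, so all the weights tend to zero. If moreover the kernel has known covariance, $\lambda$ and $K_n$ have order

$$(k/\log k)^2\log n,$$

with upper and lower constants that depend on neither $k$ nor $\alpha$. With the same kernel and $k=2$, $\lambda$ has a finite limit.

The asymptotic theory that we know of for these priors concerns $K_n$ before any data are seen. It builds on Karlin [1967] and covers geometric and some negative binomial weights [De Blasi et al., 2020, 2022]. Gil-Leyva and Mena [2023] observed numerically that the geometric process overestimates the number of components.

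Posterior results under (3) are available for the Dirichlet process. They address the number of clusters [Miller and Harrison, 2014, Ascolani et al., 2023] and the marginal likelihood [Hairault et al., 2022]. Closest to our question is Ascolani [2026], who shows that each true component is essentially carried by one stick-breaking atom. That is possible because each stick-breaking weight has its own random parameter. In (2), the true proportions must be assembled from a one-parameter list of numbers.

This assembly is a number partitioning problem. For independent random numbers, its threshold has been studied by Borgs et al. [2001] and Bauke et al. [2003]. Our lower bound adapts their first-moment count. The numbers in (2) are deterministic, so the matching upper bound needs a construction.

Section 2 solves the partitioning problem up to constants. Section 3 derives the posterior behavior for known covariance, and Section 4 treats unknown covariances. Section 5 contains concluding remarks. Three auxiliary lemmas are proved in the Appendix.

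## 2 Grouping of the Poisson weights

The weights (2) are the law of a uniform draw from $\{1,\dots,X+1\}$. This also defines them at $\lambda=0$. Coupling two Poisson variables shows that, for every set $A$ of indices,

$$\Big|\sum_{j\in A}\{w_j(\lambda)-w_j(\lambda')\}\Big|\le|\lambda-\lambda'|,\qquad\text{and also}\qquad\sum_{j>J}w_j(\lambda)\le Q_J(\lambda).\tag{4}$$

We use the bound $Q_j\le(e\lambda/j)^j$ and, for $t>0$, the standard inequalities [Boucheron et al., 2013, Chapter 2]

$$P\big(X\ge\lambda+\sqrt{2\lambda t}+t/3\big)\le e^{-t},\qquad P\big(X\le\lambda-\sqrt{2\lambda t}\big)\le e^{-t}.\tag{5}$$

A *grouping* is a map $\sigma:\{1,2,\dots\}\to\{1,\dots,k\}$. Let $S_\sigma(\lambda)$ be the vector with entries $\sum_{j:\sigma(j)=i}w_j(\lambda)$, and put

$$\Delta(\lambda)=\min_\sigma\|S_\sigma(\lambda)-\alpha\|_\infty,\qquad\Lambda(\varepsilon)=\min\{\lambda\ge0:\Delta(\lambda)\le\varepsilon\},$$

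with $\min\emptyset=\infty$. The first minimum exists by compactness. By (4), $\Delta$ is 1-Lipschitz, and $\Delta(0)=1-\max_i\alpha_i>0$. Hence $\Lambda(\varepsilon)$ is bounded away from zero for small $\varepsilon$, and it increases to $\Lambda(0)$ as $\varepsilon\downarrow0$.

An exact grouping requires $w_1(\lambda)\le\max_i\alpha_i$, and for $k=2$ equality provides one. Since $w_1$ is decreasing, $\Lambda(0)$ is then the solution $\lambda^*$ of

$$(1-e^{-\lambda^*})/\lambda^*=\max(\alpha_1,\alpha_2).\tag{6}$$

For $k\ge3$, exact groupings are exceptional.

**Theorem 1.**

(i) *For every $k\ge2$, every $\alpha$ and all sufficiently small $\varepsilon$,*
$$\Lambda(\varepsilon)\le19200\,(k/\log k)^2\log(1/\varepsilon).$$

(ii) *For $k\ge3$ and Lebesgue almost every $\alpha$ in the simplex,*
$$\liminf_{\varepsilon\downarrow0}\frac{\Lambda(\varepsilon)}{\log(1/\varepsilon)}\ge\frac18\Big(\frac{k-2}{\log k}-\frac13\Big)^2.$$

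(iii) *For $k\ge3$, the set $\mathcal E$ of those $\alpha$ for which this lower limit is zero has Hausdorff dimension one. So does its subset $\mathcal E_0=\{\alpha:\Lambda(0)<\infty\}$.*

The order has a simple explanation. At precision $e^{-L}$, only about $\sqrt{\lambda L}$ weights can be told apart from both $1/\lambda$ and $0$, and each can be assigned in $k$ ways. Varying $\lambda$ supplies one of the $k-1$ dimensions of the simplex. The assignments must supply the others, so $\sqrt{\lambda L}\log k$ must be at least of order $(k-2)L$.

### 2.1 Upper bound

Put

$$L=\log(1/\varepsilon),\qquad h=\frac{\log k}{80k},\qquad p=\lceil\log_2\sqrt k\,\rceil+2,\qquad\lambda=\frac{3L}{h^2}.$$

We prove (i) by showing that $\Delta(\lambda)\le\varepsilon$ for large $L$. Since $2^p\le8\sqrt k$ and $\log k\le\sqrt k$,

$$p\ge3,\qquad h\le2^{-p}/10,\qquad\lfloor1/(10h)\rfloor\ge7k/\log k>2k/p.\tag{7}$$

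*Spacing of the terms.* Suppose that $j\ge 0$ and $Q_j\ge\varepsilon$. Jensen's inequality gives $\exp\{hE(X\mid X\ge j)\}\le E(e^{hX})/Q_j$. Therefore

$$E(X\mid X\ge j)\le\lambda\frac{e^h-1}{h}+\frac Lh\le\lambda(1+0.6h+h/3).$$

By Jensen's inequality again, for large $L$,

$$\frac{Q_{j+1}}{Q_j}=E\Big(\frac{\lambda}{X+1}\,\Big|\,X\ge j\Big)\ge\frac1{1+h}\ge1-h.\tag{8}$$

Call $(2^{-\ell-1},2^{-\ell}]$ *band $\ell$*. Let $\ell\ge2$ and $2^{-\ell-1}\ge\varepsilon$. By (8), the sequence $(Q_j)$ cannot jump over an interval $(x,x+h2^{-\ell}]$ contained in this band. So every such interval contains a term.

We now distribute terms $Q_j$ among groups $1,\dots,k-1$. The *deficit* of group $i$ is $\lambda\alpha_i$ minus the sum of the terms it has received. Group $k$ will receive all unused terms. Give each $i<k$ a starting level $\ell_i\in\{2,\dots,p+1\}$, using no level more than $\lceil k/p\rceil$ times.

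*Initial step.* By Chebyshev's inequality, the terms exceeding $1/2$ sum to $\lambda(1-o(1))$. Each is at most one, and $\alpha_k>0$. They therefore suffice to bring all $k-1$ deficits into $[3,4)$.

If group $i$ now has deficit $D$, then $(D-1.5\cdot2^{-\ell_i})/9\in[0.29,0.45]$. The gaps $Q_j-Q_{j+1}=P(X=j)$ tend to zero uniformly as $\lambda\to\infty$. So band 1 contains nine unused terms within $o(1)$ of this number, and we give them to group $i$. For large $L$, its deficit is then in $2^{-\ell_i}[1.4,1.6]$.

*Refinement step.* Group $i$ visits bands $\ell=\ell_i,\ell_i+p,\ell_i+2p,\dots$ for as long as $2^{-\ell-1}\ge\varepsilon$, and takes two terms from each. We show that a deficit in $2^{-\ell}[1.4,1.6]$ before the visit can be turned into one in $2^{-\ell-p}[1.4,1.6]$.

Work in units of $2^{-\ell}$. Let the deficit be $D\in[1.4,1.6]$, and put $m=(D-1.5\cdot2^{-p})/2\in[0.6,0.8]$. For $r=1,\dots,\lfloor1/(10h)\rfloor$, consider the pair of intervals

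$$(m-rh,\,m-(r-1)h],\qquad(m+(r-1)h,\,m+rh].$$

All these intervals are disjoint and lie in the band, so each contains a term. At most $\lceil k/p\rceil$ groups visit this band, so fewer than $2k/p$ of its terms have been used. By (7), some pair of intervals contains no used term. Take one term from each interval of that pair. Their sum is within $h$ of $2m$, so the new deficit is within $h\le2^{-p}/10$ of $1.5\cdot2^{-p}$, as required.

At the end, each of the first $k-1$ deficits lies in $[0,3.2\varepsilon]$. As $\sum_jQ_j=\lambda$, group $k$ has an excess of at most $3.2k\varepsilon$. Dividing by $\lambda\ge3.2k$ gives $\Delta(\lambda)\le\varepsilon$. ∎

### 2.2 Lower bound

Fix $a>0$. For an integer $L$, let $U_L$ be the set of $\alpha$ such that $\Delta(\lambda)\le e^{-L}$ for some $\lambda\le aL$. If the lower limit in (ii) is less than $a$, then $\alpha\in U_L$ for infinitely many $L$.

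We cover $U_L$ by small cubes. By (4), $\lambda$ may be restricted to a grid of at most $aLe^L+1$ points of $(0,aL]$, at the cost of an error $e^{-L}$. Fix a grid point. By (4) and (5), each of the following changes has total effect at most $e^{-L}$:

- replacing $w_j$ by $1/\lambda$ for $j\le\lambda-\sqrt{2\lambda L}$;
- replacing $w_j$ by $0$ for $j>\lceil\lambda+\sqrt{2\lambda L}+L/3\rceil$.

At most $\omega L+2$ indices are left unchanged, where $\omega=2\sqrt{2a}+1/3$. The weights replaced by $1/\lambda$ matter only through how many of them go to each group. Thus $U_L$ is covered by at most

$$(aLe^L+1)(aL+1)^k\,k^{\omega L+2}$$

cubes of radius $4e^{-L}$. If $s>1+\omega\log k$, the $s$th powers of these radii have a finite sum over all cubes and all $L$. Hence

$$\dim_H\big(\limsup_LU_L\big)\le1+\omega\log k.\tag{9}$$

When $a$ is below the bound in (ii), this is less than $k-1$, the dimension of the simplex. This proves (ii).

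For (iii), take any $\omega>0$ and choose $a$ so small that $\omega\log\{\omega/(ea)\}\ge1$. Then $Q_{\lceil\omega L\rceil}(\lambda)\le e^{-L}$ for all $\lambda\le aL$. Discarding the weights beyond this index gives (9) for the new $\omega$. So $\dim_H\mathcal E\le1$. Conversely, $\mathcal E_0$ contains the nonconstant curve $\lambda\mapsto S_\sigma(\lambda)$, $\lambda>0$, with $\sigma(j)=\min(j,k)$. ∎

## 3 Asymptotic behavior of $\lambda$ and $K_n$ in the posterior

In this section $\kappa(y;x)=\varphi(y-x)$, where $\varphi$ is the standard normal density on $\mathbb R^d$. Any known covariance reduces to this case by a linear map. We assume that $\nu_0$ has a bounded density that is continuous and positive at $\xi_1,\dots,\xi_k$.

We write $\Pi$ for the prior and $P_0$ for the law of the data. A sequence of events is *negligible* if its posterior probability tends to zero in $P_0$-probability. Convergence *in the posterior* means that deviations of any fixed size are negligible. The letters $c$ and $C$ denote positive constants that may depend on $f_0$ and on the prior, but not on $n$.

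The next result shows that the posterior selects, in essence, the smallest $\lambda$ that reproduces $\alpha$ to within sampling error.

**Theorem 2.** *Under the assumptions of this section, for every $k\ge2$ and every $\alpha$, the following hold outside negligible events:*

$$\Lambda(n^{-1/2}\log^2n)\le\lambda\le\Lambda(n^{-1/2})+C\log\log n,\tag{10}$$

$$\lambda\le K_n\le\big(\sqrt\lambda+\sqrt{\log n}\big)^2,\qquad M_n\le3n/\lambda.\tag{11}$$

*If $\Lambda(0)<\infty$, then $\lambda\to\Lambda(0)$ and $K_n\log\log n/\log n\to1$ in the posterior.*

Combining this with Theorem 1 and (6) answers our question.

**Corollary.** *Under the same assumptions:*

(a) *If $k=2$, then $\lambda\to\lambda^*$ and $K_n\log\log n/\log n\to1$ in the posterior.*

(b) *If $k\ge3$, then for almost every $\alpha$, outside negligible events,*
$$\frac1{400}\Big(\frac k{\log k}\Big)^2\log n\le\lambda\le K_n\le10^4\Big(\frac k{\log k}\Big)^2\log n.$$

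(c) *If $k\ge3$ and $\alpha\notin\mathcal E$, then outside negligible events $c\log n\le\lambda\le K_n\le C\log n$, $w_1\le C/\log n$ and $M_n\le Cn/\log n$.*

For the constants in (b), note that both arguments of $\Lambda$ in (10) have logarithm asymptotic to $-\tfrac12\log n$. The lower constant then follows from $\{1-(2+\tfrac13\log k)/k\}^2/16>1/400$ for $k\ge3$, and the upper one from $(\sqrt{9600}+1)^2<10^4$.

### 3.1 The parameter $\lambda$

We follow the usual scheme of a prior mass bound and a test [Ghosal and van der Vaart, 2017, Chapter 8]. Put

$$\varepsilon=n^{-1/2},\qquad\bar\varepsilon=\varepsilon\log^2n,\qquad L=\log(1/\varepsilon),\qquad\lambda_n=\Lambda(\varepsilon).$$

By Section 2, $c\le\lambda_n\le CL$. Define

$$J_\lambda(t)=\min\{j:Q_j(\lambda)\le t\},\qquad\Phi(\lambda)=\frac d2\sum_{j\ge1}\log_+\frac{Q_j(\lambda)}{\varepsilon}.$$

The function $\Phi$ measures the prior cost of placing the atoms close enough to the true means. By (5), if $\lambda=O(L)$ then $J_\lambda(\varepsilon^2)=O(L)$ and $\Phi(\lambda)=O(L^2)$. Since $P(X=j)\le Q_j\le e^\lambda P(X=j)$, Stirling's formula gives

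$$J_\lambda(t)\sim\frac{\log(1/t)}{\log\log(1/t)}\quad\text{as }t\downarrow0,\tag{12}$$

uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

For an event $A$ concerning $(\lambda,x,z)$, let

$$Z_n(A)=\int_A\prod_{i=1}^n\frac{\kappa(y_i;x_{z_i})}{f_0(y_i)}\,d\Pi,$$

and let $Z_n$ be the same integral over the whole space. The posterior probability of $A$ is $Z_n(A)/Z_n$, and $E_0Z_n(A)=\Pi(A)$.

Finally, let $\rho(x)=\min\{1,\min_i|x-\xi_i|^2\}$. Let $\hat\sigma(j)$ be the index of the true mean nearest to $x_j$, with ties broken by the smallest index. Put

$$R=\sum_jw_j\rho(x_j)+\|S_{\hat\sigma}(\lambda)-\alpha\|_\infty.$$

**Lemma 1.** *For some $C_0$, we have $Z_n\ge\exp\{-\Phi(\lambda_n)-C_0L\log L\}$ with $P_0$-probability tending to one.*

**Lemma 2.** *The event $\{R>\bar\varepsilon\}$ is negligible.*

Both lemmas are proved in the Appendix. By Lemma 1 and Markov's inequality, $A$ is negligible whenever

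$$\Pi(A)\le\exp\{-\Phi(\lambda_n)-(C_0+1)L\log L\}.\tag{13}$$

This covers all events of prior probability at most $e^{-cL^3}$, including $\{\lambda>L^3\}$.

Since $\Delta(\lambda)\le R$, Lemma 2 gives the lower bound in (10).

For the upper bound, note that $\nu_0(\rho\le t)\le Ct^{d/2}$ for all $t>0$. Let $\lambda'=O(L)$ and $\lambda'\le\lambda\le L^3$. Since $Q_j$ increases with $\lambda$, the event $R\le\bar\varepsilon$ forces $\rho(x_j)\le L^3\bar\varepsilon/Q_j(\lambda')$ for every $j$. Apply this to the $O(L)$ indices with $Q_j(\lambda')>\varepsilon$. By independence of the atoms,

$$\Pi(R\le\bar\varepsilon,\ \lambda'\le\lambda\le L^3)\le\exp\{-\Phi(\lambda')+CL\log L\}.\tag{14}$$

It remains to see how fast $\Phi$ increases. Let $m=J_\lambda(\varepsilon)-1$. The function $\Phi$ is locally Lipschitz, and $Q_j'=Q_{j-1}-Q_j$. So, almost everywhere,

$$\frac2d\,\Phi'(\lambda)=\sum_{j=1}^m\Big(\frac{Q_{j-1}}{Q_j}-1\Big)\ge\sum_{j=1}^m\log\frac{Q_{j-1}}{Q_j}=\log\frac1{Q_m}.\tag{15}$$

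For $c\le\lambda\le CL$ we have $Q_m\le\{1+(m+1)/\lambda\}Q_{m+1}\le CL\varepsilon$, so $\Phi'\ge dL/4$. Take $\lambda'=\lambda_n+C_1\log L$ with $C_1$ large. Then the event in (14) satisfies (13), which proves (10).

Now suppose that $\Lambda(0)<\infty$. The $j$th term of the first sum in (15) is at least $j/(\lambda e^\lambda)$. By (12), $\Phi'\ge cL^2/\log^2L$ on compact subsets of $(0,\infty)$. We may therefore take $\lambda'=\lambda_n+\eta$ for any fixed $\eta>0$. Both $\Lambda(\bar\varepsilon)$ and $\lambda_n$ tend to $\Lambda(0)$, so $\lambda\to\Lambda(0)$ in the posterior.

### 3.2 The clusters

We claim that for each $\eta\in(0,1)$, outside negligible events,

$$J_\lambda(n^{-1+\eta})-1\le K_n\le J_\lambda(n^{-1-\eta}).\tag{16}$$

Given $\lambda\le L^3$, the prior probability that some index $j<J_\lambda(n^{-1+\eta})$ is unoccupied is at most $CL^3\exp(-n^\eta/L^3)$. The lower bound follows from (13).

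On $\{R\le\bar\varepsilon\}$, at least half of the mixing mass lies within distance one of the true means. Hence $f(y)\ge f_-(y)=c\exp(-|y|^2/2-C|y|)$. With $P_0$-probability tending to one, all the observations lie in the ball $|y|\le2\sqrt{\log n}$. The integral of $f_0/f_-$ over this ball is $n^{o(1)}$. By Markov's inequality, $\sum_i1/f_-(y_i)\le n^{1+\eta/2}$ with probability tending to one.

Let $J=J_\lambda(n^{-1-\eta})$. For such data, and on $\{R\le\bar\varepsilon\}$, (4) gives

$$\Pi\big(\max_iz_i>J\mid\lambda,x,y\big)\le\sum_{i=1}^n\sum_{j>J}\frac{w_j\varphi(y_i-x_j)}{f(y_i)}\le Q_J\,n^{1+\eta/2}\le n^{-\eta/2}.$$

This proves (16). If $\Lambda(0)<\infty$, the limit for $K_n$ follows from (12) on letting $\eta\downarrow0$.

In general, take $\eta=1/2$. The probability $Q_{\lceil\lambda\rceil}(\lambda)$ is bounded away from zero for $\lambda\ge c$, so $K_n\ge\lambda$. By (5),

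$$K_n\le\lambda+\sqrt{3\lambda\log n}+\tfrac12\log n+1\le\big(\sqrt\lambda+\sqrt{\log n}\big)^2.$$

For the largest cluster, let $0<b\le\lambda$ and suppose that $t=3n/b\ge1$. Since $bw_j\le1$, the binomial Chernoff bound gives

$$\Pi(M_n\ge3n/b\mid\lambda)\le\sum_j(ebw_j/3)^t\le b\,(e/3)^{3n/b}.\tag{17}$$

Taking $b=\lambda\le L^3$ and using (13) completes the proof of Theorem 2. ∎

## 4 Kernels with unknown covariance

The simulations of De Blasi et al. [2020] give each component its own mean and covariance. Accordingly, let $x=(\mu,\Sigma)$ and $\kappa(\cdot;x)=N(\mu,\Sigma)$ on $\mathbb R^d$. Assume that $\nu_0$ has full support, as normal–gamma and normal–inverse Wishart priors do.

**Theorem 3.** *In this setting, let the data come from (3) with $k\ge3$ and $\alpha\notin\mathcal E_0$. Then $\lambda\to\infty$, $w_1\to0$, $M_n/n\to0$ and $K_n\to\infty$ in the posterior.*

Infinite mixtures of this kernel are not identifiable in general [Teicher, 1960]; see Le et al. [2026] and Nguyen and Nguyen [2026] for recent work. We need only the following fact about very rapid decay, which is proved in the Appendix.

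**Lemma 3.** *Let $\mu_j\in\mathbb R$ and $v_j\ge0$, and let the real numbers $a_j$ satisfy $(\sum_{j>N}|a_j|)^{1/N}\to0$. If the signed measure $\sum_ja_jN(\mu_j,v_j)$ is zero, then so is $\sum_ja_j\delta_{(\mu_j,v_j)}$.*

*Proof of Theorem 3.* We first check that $f_0$ is in the Kullback–Leibler support of the prior. Fix $\eta\in(0,1)$. Since $w_j\le1/\lambda$, for large $\lambda$ there are disjoint finite index sets $A_i$ with $\sum_{j\in A_i}w_j>(1-\eta)\alpha_i$. These inequalities persist on an interval of values of $\lambda$.

The set of $x$ for which $\kappa(\cdot;x)\ge(1-\eta)\kappa(\cdot;\xi_i)$ everywhere has an interior point, obtained by slightly inflating the covariance in $\xi_i$. So $f\ge(1-\eta)^2f_0$ with positive prior probability, which gives the support property.

By Schwartz's theorem and its proof [Schwartz, 1965; Ghosal and van der Vaart, 2017, Section 6.4], this has two consequences. The complement of any weak neighborhood of $f_0$ is negligible. Also, for every $\eta>0$, almost surely $Z_n\ge e^{-\eta n}$ for all large $n$.

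Fix $b<\infty$. We show that $f_0$ is not a weak limit of mixtures with $\lambda\le b$. If it were, pass to a subsequence along which the Poisson parameters converge to some $\lambda\le b$. For each $j$ with $w_j(\lambda)>0$, the $j$th Gaussian components form a tight sequence, so their parameters are bounded. A diagonal argument and (4) give

$$f_0=\sum_jw_j(\lambda)N(\mu_j,\Sigma_j)$$

as measures, with possibly singular $\Sigma_j$.

For almost every $t\in\mathbb R^d$, the map $(\mu,\Sigma)\mapsto(t^\top\mu,t^\top\Sigma t)$ is injective on the countably many parameters in this identity. Project along such a $t$. Lemma 3 applies because $\sum_{j>N}w_j\le(eb/N)^N$, and it shows that the two mixing measures coincide. Hence $\Delta(\lambda)=0$, contradicting $\alpha\notin\mathcal E_0$.

Thus $\{\lambda\le b\}$ is negligible for every $b$. By (17), the event $\{\lambda\ge b,\ M_n\ge3n/b\}$ has exponentially small prior probability, so it is negligible too. Finally, $w_1\le1/\lambda$ and $K_n\ge n/M_n$. ∎

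## 5 Concluding remarks

Poisson weights are nearly flat up to index $\lambda$ and then fall faster than any geometric sequence. The flat part suits data with many similar components. The steep part leaves too few small weights with which to adjust the group totals. For almost all proportions with $k\ge3$, the posterior compensates by increasing $\lambda$ without bound, and individual weights cease to estimate the true proportions.

The geometric weights $q(1-q)^{j-1}$ meet no such obstacle. If $q\le1/k$, giving each weight in turn to the group with the largest deficit reproduces any $\alpha$ exactly. This greedy argument goes back to Kakeya [1914].

Three questions remain open. The constants in the Corollary have not been optimized, and we do not know whether $\lambda/\log n$ converges. For unknown covariances we have no rate. Finally, we cannot decide whether a specified vector, such as equal proportions with $k\ge3$, lies in $\mathcal E$, although Theorems 1(i) and 2 apply to it.

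## A Auxiliary results

### A.1 Proof of Lemma 1

Let $\sigma$ attain $\Delta(\lambda_n)\le\varepsilon$, and put $J=J_{\lambda_n}(\varepsilon^2)=O(L)$. We construct a parameter set $B$. First require $\lambda\in[\lambda_n,\lambda_n+\varepsilon^2]$, which has prior probability at least $e^{-CL}$.

By (4), the weights beyond $J$ have total $\tau\le2\varepsilon^2$. The set $A_i=\{j\le J:\sigma(j)=i\}$ has weight $\alpha_i+O(\varepsilon)$. Its first index $j_i$ therefore satisfies $w_{j_i}\ge c/L$.

Write $e_j=x_j-\xi_{\sigma(j)}$. For $j\le J$ other than $j_1,\dots,j_k$, require

$$|e_j|\le r_j=L^{-1}\min\big\{1,\sqrt{\varepsilon/Q_j(\lambda_n)}\big\}.$$

Then $w_jr_j^2\le C\varepsilon/L^2$. For the first indices, require

$$\Big|e_{j_i}+w_{j_i}^{-1}\sum_{j\in A_i\setminus\{j_i\}}w_je_j\Big|\le\varepsilon.$$

Since the weights decrease, $\sqrt{w_{j_i}}\,|e_{j_i}|\le\varepsilon+\sum_{j\le J}\sqrt{w_j}\,r_j\le C\sqrt\varepsilon$. On $B$ we thus have

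$$\Big|\sum_{j\in A_i}w_je_j\Big|\le\varepsilon,\qquad\sum_{j\le J}w_j|e_j|^2\le C\varepsilon,\qquad\max_{j\le J}|e_j|=o(1).\tag{18}$$

Integrating over $x_{j_1},\dots,x_{j_k}$ first gives

$$\Pi(B)\ge e^{-CL}(c\varepsilon^d)^k\prod_{j\le J}(cr_j^d)\ge\exp\{-\Phi(\lambda_n)-CL\log L\}.$$

Define $g$ by $\sum_{j\le J}w_j\varphi(\cdot-x_j)=(1+g)f_0$. Then $f\ge(1+g)f_0$ and $E_0g=-\tau$. By (18) and a second-order Taylor expansion, uniformly on $B$,

$$|g(y)|\le C\varepsilon e^{C|y|},\qquad1+g(y)\ge ce^{-C|y|}.$$

So $E_0g^2$ and $E_0\{g^2/(1+g)\}$ are $O(1/n)$. Now $\log(1+g)\ge g-g^2/(1+g)$, and Jensen's inequality gives

$$\log\frac{Z_n}{\Pi(B)}\ge\sum_{i=1}^n\int\Big\{g(y_i)-\frac{g(y_i)^2}{1+g(y_i)}\Big\}\,d\Pi(\cdot\mid B).$$

The sum of the linear terms has bounded mean and variance. The sum of the quadratic terms is nonnegative with bounded mean. The right side is therefore bounded in $P_0$-probability, and the lemma follows. ∎

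### A.2 Proof of Lemma 2

Let $b_i(x)=1-\exp\{-|x-\xi_i|^2/(4k)\}$, and put

$$g_0=\prod_{l=1}^kb_l,\qquad g_i(x)=\gamma_i\exp\{-|x-m_i|^2/(4k)\}\prod_{l\ne i}b_l(x),\quad i=1,\dots,k.$$

Choose $m_i$ so that $\nabla g_i(\xi_i)=0$, and then $\gamma_i$ so that $g_i(\xi_i)=1$. We have $g_0\ge c\rho$. Also, $g_i$ differs by at most $C\rho$ from the indicator that $\xi_i$ is the nearest true mean. It follows that

$$R\le C\max_{0\le i\le k}\Big|\sum_jw_jg_i(x_j)-\sum_l\alpha_lg_i(\xi_l)\Big|.$$

Each $g_i$ is a finite linear combination of a constant and isotropic Gaussian densities of variance at least 2. So $g_i=\varphi*\psi_i$ for a bounded function $\psi_i$, and $R\le C\max_i|\int\psi_i(f-f_0)|$.

Let $T_n$ be the indicator that the sample mean of some $\psi_i$ differs from $\int\psi_if_0$ by more than $\bar\varepsilon/(2C)$. By Hoeffding's inequality, $E_0T_n\to0$, and $E_f(1-T_n)\le2e^{-cL^4}$ whenever $R>\bar\varepsilon$. Hence

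$$E_0\{(1-T_n)Z_n(R>\bar\varepsilon)\}\le2e^{-cL^4}.$$

By Lemma 1, $Z_n\ge e^{-CL^2}$ with probability tending to one. Markov's inequality finishes the proof. ∎

### A.3 Proof of Lemma 3

Convolution with a Gaussian density does not increase the number of sign changes of a signed measure [Karlin, 1968, Chapter 5]. Adding a point mass increases it by at most two. Kalai et al. [2010] counted the zeros of finite Gaussian sums in this way. We apply the count to a perturbed sum.

Assume $\sum_j|a_j|\le1$. Let $\varphi_t$ be the $N(0,t)$ density for $t>0$, and zero for $t\le0$. Put

$$u(y,s)=\sum_ja_j\varphi_{s+v_j}(y-\mu_j),$$

and let $u_N$ be the sum of the first $N$ terms. The series converges locally in $L^1$, both on $\mathbb R^2$ and on each line $y=\text{const}$. By assumption $u=0$ for $s>0$. In the sense of distributions,

$$(\partial_s-\tfrac12\partial_y^2)u=\sum_ja_j\delta_{(\mu_j,-v_j)}.$$

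It therefore suffices to show that $u=0$ almost everywhere.

Suppose not. After a translation in $y$, there are $\eta,T>0$ and a set $E\subset[-T,0]$ of positive measure on which $|u(0,s)|\ge3\eta$. Remove from $E$ the points where $|u(0,s)-u_N(0,s)|>\eta$, and those within $N^{-2}$ of $-v_1,\dots,-v_N$. For large $N$, at least half of its measure remains. The remainder contains $D=2N+2$ points $s_1<\dots<s_D$ with gaps at least $c/N$. Since $|\partial_yu_N(y,s_l)|\le N^2$,

$$|u_N(y,s_l)|\ge\eta\qquad\text{for }|y|\le\eta N^{-2}.\tag{19}$$

Put $t_l=1-s_l$ and $\zeta_l=e^{-1/t_l}$, so that $|\zeta_l-\zeta_m|\ge c|l-m|/N$. Define

$$\beta_l=\sqrt{2\pi t_l}\prod_{m\ne l}\frac{-1-\zeta_m}{\zeta_l-\zeta_m}.$$

The product is at most $(2N/c)^{D-1}/\{(l-1)!(D-l)!\}$ in absolute value. So $\sum_l|\beta_l|\le H$, where $H=C^N$. Lagrange interpolation of $\zeta^i$, evaluated at $\zeta=-1$, gives

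$$\sum_l\beta_l\varphi_{t_l}(\sqrt{2i})=(-1)^i,\qquad i=0,\dots,D-1.\tag{20}$$

Let $r=\min\{\eta N^{-2},1/(2H)\}$ and $\gamma=\eta r/H$. Let $\chi$ be the uniform density on $[-r,r]$, and set

$$\tilde u(\cdot,s)=u_N(\cdot,s)+\gamma\sum_{l:\,s_l<s}\beta_l\,\chi*\varphi_{s-s_l}.$$

This function starts from zero and evolves by Gaussian convolution. Along the way it receives $N$ point masses and, at each time $s_l$, the bump $\gamma\beta_l\chi$. The bumps together contribute at most $\gamma H/(2r)=\eta/2$ in supremum norm. By (19), inserting a bump therefore changes no sign. So $\tilde u(\cdot,1)$ has at most $2N$ sign changes.

On the other hand, convolution with $\chi$ changes the left side of (20) by at most $Hr\le1/2$. Also, $u(\cdot,1)=0$ and $\gamma\ge e^{-CN}$, so for large $N$,

$$|u_N(\cdot,1)|\le\sum_{j>N}|a_j|<\gamma/2.$$

Thus $\tilde u(\sqrt{2i},1)$ has sign $(-1)^i$ for $i=0,\dots,2N+1$. This gives $2N+1$ sign changes, a contradiction. ∎
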